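# Learning Restart Schedules from Short Experiments and Solver Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A restart schedule for an ensemble of instances can be learned by applying one fixed experiment to every training instance. When schedules are cut off at time $B$, the known experiment takes time $\Theta(B\log B)$ and keeps running after the instance is solved. We ask how many training instances are needed if the experiment must instead behave like the solver it is meant to tune. For fixed accuracy, the answer is $\exp(\Theta((\log B)^{1/3}))$ if the experiment must obey the time bound $B$, and $\exp(\Theta((\log B)^{1/4}))$ if it must stop at its first success. We also determine, up to a polynomial, the whole trade-off between the number of instances, the accuracy, and any time limit of at least $2B$.

## Introduction

Restarts can greatly speed up a Las Vegas algorithm, but the right schedule depends on the instances to be solved. Streeter, Golovin, & Smith (2007) showed how to learn it from a sample. They run the algorithm $B$ times on each training instance, with cutoffs $B,\frac B2,\frac B3,\ldots$, and use the resulting *trace* to predict the cost of every schedule at once.

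The trace enjoys two privileges that a deployed solver does not. It exceeds the time bound by a logarithmic factor, and it continues after an answer has been found. In this paper we determine what each privilege is worth.

Suppose we want a schedule whose expected cost is within $\epsilon B$ of optimal, and the experiment may use time $RB$ per instance. For all $R\ge2$, we show that the logarithm of the required number of instances is

$$\Theta\left(\Big(\frac{\log B}{R}\Big)^{1/3}\log^{2/3}\frac1\epsilon+\log\frac1\epsilon+\log\log B\right).$$

For fixed $\epsilon$ this holds down to $R=1$. Thus $B^{o(1)}$ instances suffice with no extra time at all, while polylogarithmically many suffice if and only if $R=\Omega(\log B/(\log\log B)^3)$.

We then remove the time limit but require the experiment to stop when the instance is solved, so that the training data is simply a solver's log. In this setting the cube root becomes a fourth root.

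### Motivations

Runs made in production are plentiful, but they are subject to a timeout and end when the work is done. A designer who chooses a randomized restart strategy today would like its logs to reveal a near-optimal schedule later, whatever the ensemble turns out to be.

An informal calculation explains the exponents. There are $d=\Theta(\log B)$ scales of cutoff. Suppose the useful ones form a hidden set of size $s$, and each takes time $B/s$ to test. An experiment of length $RB$ tests about $Rs$ scales, of which about $Rs^2/d$ are useful. Two ensembles can agree on all joint statistics of $\sqrt s$ useful scales and still call for different schedules. Equating these two numbers gives $\sqrt s=(d/R)^{1/3}$, and an experiment that sees many more useful scales is exponentially rare. An experiment that stops at its first success may last for time $RB$ with probability only $e^{-R}$. Setting $R=(d/R)^{1/3}$ gives $d^{1/4}$.

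## Related Work

Luby, Sinclair, & Zuckerman (1993) showed that, on a single unknown instance, a logarithmic overhead is necessary and sufficient. For ensembles, the closest earlier result is the following.

**Theorem 1** (Streeter, Golovin, & Smith 2007). *Given time $O(B\log B)$ per instance, $O(\sqrt B/\epsilon^2)$ training instances suffice to estimate the cost of every schedule to within $\epsilon B$, with probability at least $\frac23$.*

The same paper replaces $\sqrt B$ by a polylogarithm for a class of rounded ("$\alpha$-regular") schedules. It gives no lower bounds and no guarantee for shorter experiments. Gagliolo & Schmidhuber (2006) study empirically how censoring the training runs affects a learned restart strategy. In algorithm configuration, Weisz, György, & Szepesvári (2018) and Balcan, Sandholm, & Vitercik (2020) save time by choosing new experiments in light of earlier ones. We know of no previous bounds for the two settings considered here.

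Several of our tools are borrowed. Lemma 2 comes from lossy population recovery (Moitra & Saks 2013), in the sharp form of Polyanskiy, Suresh, & Wu (2017). That paper and De, O'Donnell, & Servedio (2017) also obtain a cube-root exponent of the same shape as ours for noisy population recovery. There the observation channel is given, whereas here the learner designs it.

The quantity $\sqrt s$ above is the approximate degree of OR (Linial & Nisan 1990; Nisan & Szegedy 1994; see Kahn, Linial, & Samorodnitsky 1996 for small error). Hiding a moment-matched pair on a random set of coordinates is a standard lower bound technique, and Balkanski, Rubinstein, & Singer (2017) use related ideas to show that coverage functions are hard to optimize from samples. Diakonikolas, Kane, & Ren (2025) learn disjunctions by applying Chebyshev approximation to low-weight inputs and treating the others separately. Our estimator for logs makes a similar split.

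## Preliminaries

We use the model of Streeter, Golovin, & Smith (2007). A run on instance $x$ takes a random positive integer time $T(x)$, and different runs are independent. A schedule $S$ is a sequence of cutoffs. If it solves $x$ at time $T_S(x)$, its cost is $c_x(S)=\mathbb E[\min\{B,T_S(x)\}]$.

A *profile* $\mathcal P$ is a multiset of run lengths, and its *size* is their sum. We write $c_x(\mathcal P)$ for the probability that all of its runs fail. Let $\mathcal P_S(t)$ be the profile of the work $S$ does in its first $t$ time units, including any unfinished run. Then

$$c_x(S)=\sum_{t=0}^{B-1}c_x(\mathcal P_S(t)).\tag{1}$$

An *ensemble* is a distribution over instances, and $c(\cdot)$ is the mean of $c_x(\cdot)$ over the ensemble. A schedule $S$ is *$\epsilon$-optimal* if $c(S)\le\min_{S'}c(S')+\epsilon B$. Throughout, $B$ is sufficiently large, $\epsilon\le\frac1{10}$, and $L=\ln\frac1\epsilon$.

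### Protocols

A *protocol* is a randomized procedure that performs runs on an instance and observes only whether and when they halt. It may adapt to what it has seen on that instance, and it may suspend and resume runs. A *learner* applies one protocol independently to $m$ instances drawn from the ensemble and then outputs a schedule. For every ensemble, the output must be $\epsilon$-optimal with probability at least $\frac23$. We do not restrict the learner's computation.

Let $m(B,R,\epsilon)$ be the least possible $m$ when the protocol never uses more than $RB$ time. Let $m_{\rm stop}(B,\epsilon)$ be the least possible $m$ when it has no time limit but must end as soon as a run halts.

### Rounding

For $0<\eta\le1$, let the grid $G_\eta$ consist of $z_1=1$ and $z_{j+1}=\lceil(1+\eta)z_j\rceil$. Rounding a positive integer up or down to $G_\eta$ changes it by a factor of at most $1+\eta$. The grid reaches $B$ after $O(\eta^{-1}\log B)$ steps.

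Let $N_{\mathcal P}(\tau)$ count the runs of $\mathcal P$ of length at least $\tau$. Then

$$c_x(\mathcal P)=\prod_\tau\mathbb P[T(x)>\tau\mid T(x)\ge\tau]^{N_{\mathcal P}(\tau)}.$$

Since $y-y^{1+\epsilon}\le\epsilon$ on $[0,1]$, we obtain the following lemma.

**Lemma 1.** *If $N_{\mathcal P'}\le N_{\mathcal P}\le(1+\epsilon)N_{\mathcal P'}$, then $0\le c_x(\mathcal P')-c_x(\mathcal P)\le\epsilon$ for every $x$.*

### Extrapolation

The next lemma lets us estimate whether any of several events occurred after seeing only a random fraction $q$ of them. Its known proof is included in Appendix A.

**Lemma 2** (Polyanskiy, Suresh, & Wu 2017). *For $0<q\le\frac12$ there is a function $\psi$ with $|\psi|\le\epsilon^{-1/q}$ such that $|\mathbb E[\psi(\mathrm{Bin}(k,q))]-\mathbf 1[k=0]|\le\epsilon$ for $k=0,\ldots,B$.*

## Learning from Time-Limited Experiments

An experiment of length $O(B)$ cannot contain every profile. We instead arrange that it contains a random fraction $q$ of any given profile, with a probability that is not too small.

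Fix $R\ge1$ and let $\eta=\frac{R-1+\epsilon}{R+1}$, so that

$$(1+\eta)(1-\epsilon)B+\eta RB\le RB.\tag{2}$$

We always have $\eta\ge\frac\epsilon2$, and $\eta\ge\frac13$ when $R\ge2$. Let $\ell_1<\cdots<\ell_d$ be the elements of $G_\eta$ up to the first one that is at least $B$. For a parameter $q\le\frac12$, set $U=\frac{\eta RB}{6qd}$ and $k_j=\lceil U/\ell_j\rceil$. A *batch* is a group of runs with a common cutoff. Its *duration* is the sum of their cutoffs.

> **Time-limited protocol:**
> 1. For each $j$, list $k_j-1$ batches of one run and, for each $g=1,\ldots,B$, one batch of $gk_j$ runs, all with cutoff $\ell_j$.
> 2. Select each listed batch $i$ independently with probability $q_i=q\min\{1,(U/t_i)^3\}$, where $t_i$ is its duration.
> 3. If the selected durations total at most $RB$, execute the selected batches. Otherwise do nothing.

For each $j$, the first $k_j-1$ batches contribute at most $qU$ to the expected selected duration. The batch of $gk_j$ runs contributes at most $qU/g^2$. The expected total is therefore at most $3dqU=\frac12\eta RB$.

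### Estimating a profile

Let $\rho=\frac{\ln B}{\eta^2R}$.

**Lemma 3.** *For every profile $\mathcal P$ of size at most $(1-\epsilon)B$, the protocol yields an estimate of $c_x(\mathcal P)$ whose bias is at most $2\epsilon$ and whose absolute value is at most $\exp(O(L/q+q^2\rho))$.*

*Proof.* Round the lengths in $\mathcal P$ up to $G_\eta$. If $gk_j+a$ of them round to $\ell_j$, where $0\le a<k_j$, match them one-to-one with the runs in $a$ single-run batches and in the batch of $gk_j$ runs (if $g>0$). Let $I$ be the set of batches used. Their total duration is at most $(1+\eta)(1-\epsilon)B\le2B$.

Imagine that all run lengths are drawn in advance. For $i\in I$, let $X_i$ indicate that some run of batch $i$ halts within the *unrounded* length matched to it. Then $c_x(\mathcal P)=\mathbb P[\sum_{i\in I}X_i=0]$, and executing batch $i$ reveals $X_i$.

For $J\subseteq I$, let $\pi(J)$ be the probability that the selection is executed and meets $I$ in exactly $J$. Define

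$$\pi^*(J)=q^{|J|}(1-q)^{|I\setminus J|},\qquad W(J)=\prod_{i\in J}\max\{1,t_i/U\}.$$

By Markov's inequality, the selected batches outside $I$ have total duration at most $\eta RB$ with probability at least $\frac12$. In that event the selection is executed, by (2). Hence

$$\pi(J)\ge\frac12\prod_{i\in J}q_i\prod_{i\in I\setminus J}(1-q_i)\ge\frac{\pi^*(J)}{2W(J)^3}.$$

Moreover, the mean of $W$ under $\pi^*$ is at most $\prod_{i\in I}(1+qt_i/U)\le e^\kappa$, where $\kappa=2qB/U=O(q^2\rho)$.

Let $\Psi=\epsilon^{-1/q}$ and $W_0=\Psi e^\kappa/\epsilon$. If the selection is executed and meets $I$ in a set $J$ with $W(J)\le W_0$, our estimate is

$$\frac{\pi^*(J)}{\pi(J)}\,\psi\Big(\sum_{i\in J}X_i\Big).$$

Otherwise it is $0$. Its absolute value is at most $2W_0^3\Psi$, as required.

Given all the $X_i$, its mean is the sum of $\pi^*(J)\psi(\sum_{i\in J}X_i)$ over the sets with $W(J)\le W_0$. Including the other sets changes this by at most $\Psi e^\kappa/W_0=\epsilon$. By Lemma 2, the full sum is within $\epsilon$ of $\mathbf 1[\sum_{i\in I}X_i=0]$. □

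### Estimating all schedules

Choose $q=\min\{\frac12,(L/\rho)^{1/3}\}$. The exponent in Lemma 3 is then $O(L+\rho^{1/3}L^{2/3})$.

Given $\mathcal P$, round each nonzero value of $N_{\mathcal P}$ down to $G_\epsilon$. This does not increase the size, and by Lemma 1 it changes the cost by at most $\epsilon$. The rounded function is nonincreasing and takes $O(\epsilon^{-1}\log B)$ possible values, so there are only $\exp(O(\epsilon^{-1}\log^2B))$ rounded profiles.

Average the estimates of Lemma 3 over $(\log B)^2\exp(O(L+\rho^{1/3}L^{2/3}))$ instances. By Hoeffding's inequality and a union bound over the rounded profiles, with probability at least $\frac23$ we learn $c(\mathcal P)$ to within $4\epsilon$ for every $\mathcal P$ of size at most $(1-\epsilon)B$. Larger profiles contribute at most $\epsilon B$ to (1). Rescaling $\epsilon$ gives the following theorem.

**Theorem 2.** *For $R\ge2$, with time $RB$ per instance,*

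$$(\log B)^2\exp\left(O\left(L+\Big(\frac{\log B}R\Big)^{1/3}L^{2/3}\right)\right)$$

*instances suffice to estimate the cost of every schedule to within $\frac12\epsilon B$ with probability at least $\frac23$, and hence to find an $\epsilon$-optimal schedule. For $1\le R<2$ the same holds with a hidden constant that depends on $\epsilon$.*

In particular, for $R=\log B$ and fixed $\epsilon$, the $\sqrt B$ of Theorem 1 becomes $\log^2B$ with no restriction on the schedules.

## Learning from Solver Logs

In this section the protocol ends at its first success. We fix $\epsilon$, and constants may depend on it.

The new difficulty is that a log says almost nothing about an instance that it solves quickly. However, such an instance can be handled by starting the final schedule with a short piece of the logging strategy. It is therefore enough to estimate a weighted cost in which these instances are discounted.

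Let $d=\Theta(\log B)$ be the number of elements of $G_\epsilon$ that are at most $B$. We now use the batches $b=(\ell,n)$ consisting of $n$ runs with cutoff $\ell$, where $\ell,n\in G_\epsilon$ and $w_b\equiv n\ell/B\le1$. The *level* and *rate* of $b$ are

$$h_b=1+\big\lfloor|\log_2(w_b\sqrt d)|\big\rfloor,\qquad\lambda_b=\frac{\lambda_0}{d\,w_b\,h_b^2}.$$

Each cutoff has $O(1/\epsilon)$ batches at each level. We can thus choose the constant $\lambda_0>0$ so that $\sum_b\lambda_bw_b\le\epsilon^2$.

> **Logging protocol:** Perform up to $4r$ independent *rounds*, stopping as soon as a run halts. In each round:
> 1. For each batch $b$, independently draw a Poisson number of copies with mean $\lambda_b$.
> 2. Execute these copies one after another.

The expected duration of a round is at most $\epsilon^2B$. Let $p_b$ be the probability that batch $b$ solves $x$, and let $\mu_x=\sum_b\lambda_bp_b$. A round fails with probability $e^{-\mu_x}$.

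Call a profile of size less than $B$ *regular* if its lengths and their multiplicities lie in $G_\epsilon$. This is a variant of $\alpha$-regularity. There are at most $(d+1)^d$ regular profiles. The following lemma is proved in Appendix A.

**Lemma 4.** *For a suitable $r=O(d^{1/4})$, there are weights $\phi_x\in[0,1]$ with $1-\phi_x\le4\mu_x$ such that, for every regular profile $\mathcal P$, the protocol yields an estimate of $\phi_xc_x(\mathcal P)$ with bias at most $3\epsilon$ and second moment at most $\exp(O(d^{1/4}))$.*

Write $\tilde c(\cdot)$ for the mean of $\phi_xc_x(\cdot)$ over the ensemble. Using a median of means over $\exp(O(d^{1/4}))$ instances, with probability at least $0.9$ we learn $\tilde c(\mathcal P)$ to within $4\epsilon$ for all regular $\mathcal P$. Assume that this happens.

Let $S$ be any schedule with cutoffs in $G_\epsilon$. Form a regular profile $\mathcal P'_t$ from $\mathcal P_S(t)$ by rounding down first the length of the unfinished run and then all multiplicities. The first step amounts to moving $t$ back by at most $\epsilon B$, and the second is covered by Lemma 1. Because $c_x(\mathcal P_S(t))$ is nonincreasing in $t$,

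$$c_x(S)\le\sum_{t=0}^{B-1}c_x(\mathcal P'_t)\le c_x(S)+2\epsilon B.$$

We thus know $\tilde c(S)$ to within $6\epsilon B$ for all such $S$. Let $\hat S$ minimize the estimate. Rounding the cutoffs of an optimal schedule up to $G_\epsilon$ costs at most $\epsilon B$, and $\tilde c\le c$. Hence $\tilde c(\hat S)\le\min_Sc(S)+13\epsilon B$.

We output $\lceil1/\epsilon\rceil$ freshly drawn rounds followed by $\hat S$. The expected cost of this schedule on $x$ is at most

$$2\epsilon B+e^{-\mu_x/\epsilon}c_x(\hat S)\le2\epsilon B+\phi_xc_x(\hat S)+4\mu_xe^{-\mu_x/\epsilon}B\le\phi_xc_x(\hat S)+4\epsilon B.$$

Its expected excess over the optimum is thus at most $17\epsilon B$. By Markov's inequality, it is $170\epsilon$-optimal with probability at least $0.9$. Rescaling $\epsilon$ gives the following theorem.

**Theorem 3.** *For every fixed $\epsilon>0$, $m_{\rm stop}(B,\epsilon)\le\exp(O((\log B)^{1/4}))$.*

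## Lower Bounds

One construction shows that both upper bounds are tight. All constants in this section are absolute.

### Two ensembles

Let $d=\lfloor\frac12\log_2B\rfloor$ and $\tau_j=2^j$ for $1\le j\le d$. We call $j$ a *scale*. Fix integers $s<d$ and $M$, and let $p_j=s\tau_j/B\le\frac14$.

For a set $O$ of *open* scales, define an instance as follows. A run halts at each step with probability $1/B$. Independently, for each $j\in O$, it halts at its $\tau_j$-th step with probability $p_j$.

Let $\Lambda(y)=\max\{0,1-|y|/M\}$, and let $F(\omega)=\sum_{y\in\mathbb Z}\Lambda(y)e^{iy\omega}\ge0$ be the Fejér kernel. For $\sigma\in\{0,1\}$, let $\nu_\sigma$ put mass $F(\omega)/2M$ on each of the points $\omega=\pi(2k+\sigma)/2M$, $0\le k<2M$. Summing over roots of unity gives, for integers $y$,

$$f_\sigma(y)\equiv\int\cos(y\omega)\,d\nu_\sigma=\sum_{k\in\mathbb Z}(-1)^{k\sigma}\Lambda(y+2Mk).\tag{3}$$

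Taking $y=0$ shows that $\nu_\sigma$ is a probability distribution. Also, $f_0(y)=f_1(y)$ for $|y|\le M$, so $\theta=\frac12(1-\cos\omega)$ has the same first $M$ moments under $\nu_0$ and $\nu_1$.

For a set $A$ of scales, the ensemble $\mathcal E_{A,\sigma}$ draws $\omega$ from $\nu_\sigma$ and opens each scale of $A$ independently with probability $\theta$. The following lemma, proved in Appendix A, turns the difference between these ensembles into a conflict over which schedule to use.

**Lemma 5.** *There is a constant $C\ge4$ with the following property. Suppose $|A|=s$, $C\sqrt s\le M\le s/C$, and $\epsilon\le e^{-CM^2/s}$. Then there are an instance $z$ and a weight $\lambda$ such that no schedule is $\epsilon$-optimal for both mixtures $(1-\lambda)\mathcal E_{A,\sigma}+\lambda z$, $\sigma\in\{0,1\}$.*

### Telling the ensembles apart

Fix a protocol and simulate it on $\mathcal E_{A,\sigma}$ as follows. Whenever a run executes its $\tau_j$-th step, we *probe* scale $j$ with probability $p_j$, and the probe halts the run if $j$ is open. The first probe of a scale in $A$ is a *hit*. We decide whether a scale is open only when it is hit, by reading the next bit from a tape of Bernoulli($\theta$) bits.

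The first $M$ bits have the same distribution for both values of $\sigma$, because the moments agree. The two simulations can therefore be coupled to coincide until hit number $M+1$. Let $\pi(A)$ be the probability that this hit occurs. Then the protocol's observations on the two mixtures have total variation distance at most $\pi(A)$. Under the hypotheses of Lemma 5, a learner must have

$$m\,\pi(A)\ge\tfrac13.\tag{4}$$

To find a set with small $\pi(A)$, put each scale in $A$ independently with probability $s/d$, deciding when it is first probed. Given the past, the $\tau_j$-th step of a run is a hit with probability at most $p_js/d$. A run of length $y$ has $\sum_{\tau_j\le y}\tau_j\le2y$, so over the first $t$ time units these conditional probabilities sum to at most $2s^2t/(dB)$. Since $1+(e-1)p\le e^{2p}$, the number $H_t$ of hits by time $t$ satisfies $\mathbb E[e^{H_t}]\le\exp(4s^2t/(dB))$. Hence

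$$\mathbb P[H_t>M]\le\exp\Big(\frac{4s^2t}{dB}-M\Big).\tag{5}$$

We will use the standard inequality (Cover & Thomas 2006, Lemma 17.5.1)

$$\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge\sqrt{\frac n{8k(n-k)}}\qquad(0<k<n).\tag{6}$$

It shows that $|A|=s$ with probability at least $(8s)^{-1/2}$, which is at least $1/M$ when $M\ge C\sqrt s$. So if $\mathbb E[\pi(A)]\le2e^{-M/2}$, some set of size $s$ has $\pi(A)\le2Me^{-M/2}$, and (4) gives $m\ge e^{M/2}/(6M)$. It remains to choose the parameters. Assume $\epsilon\le\epsilon_0\equiv e^{-4C^3}$.

*Time-limited protocols.* Let

$$M=\left\lfloor\Big(\frac{L^2d}{32C^2R}\Big)^{1/3}\right\rfloor,\qquad s=\left\lceil\frac{CM^2}L\right\rceil,$$

and suppose $M\ge L$. Then $CM\le s\le2CM^2/L$. This gives the hypotheses of Lemma 5, and also $8s^2R/d\le M$, which implies $s<d$. By (5) with $t=RB$, we have $\mathbb E[\pi(A)]\le e^{-M/2}$.

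*Protocols that stop.* Let $s=\lfloor\sqrt{d/8}\rfloor$ and $M=\lceil C\sqrt s\rceil$. The hypotheses of Lemma 5 hold for large $B$. Every step halts with probability at least $1/B$, so the protocol outlasts time $MB$ with probability at most $e^{-M}$. By (5) with $t=MB$, we have $\mathbb E[\pi(A)]\le e^{-M}+e^{-M/2}$.

If $M<L$ in the time-limited case, then $(L^2d/R)^{1/3}=O(L)$. That range is covered by the next lemma, proved in Appendix A.

**Lemma 6.** *For $\epsilon\le\frac1{100}$, a learner needs $\Omega(1/\epsilon+\log B)$ instances even if it is told the run length distribution of each.*

We have established the following theorem.

**Theorem 4.** *For $\epsilon\le\epsilon_0$ and $R\ge1$,*

$$\ln m(B,R,\epsilon)=\Omega\left(\Big(\frac{\log B}R\Big)^{1/3}L^{2/3}+L+\log\log B\right),\qquad\ln m_{\rm stop}(B,\epsilon)=\Omega\big((\log B)^{1/4}\big).$$

Comparing this with Theorems 2 and 3 gives our main result.

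**Corollary 1.** *The first bound of Theorem 4 is tight up to an absolute constant for all $R\ge2$ and $\epsilon\le\epsilon_0$. For fixed $\epsilon\le\epsilon_0$ it is tight for all $R\ge1$, and*

$$m(B,1,\epsilon)=\exp\big(\Theta((\log B)^{1/3})\big),\qquad m_{\rm stop}(B,\epsilon)=\exp\big(\Theta((\log B)^{1/4})\big).$$

## Conclusions

A near-optimal restart schedule can be learned from a fixed experiment that obeys the solver's time bound, or from one that stops at its first success. In each case the required number of instances is larger than any polylogarithm of $B$ and smaller than any power of $B$, and we have determined its exponent up to a constant factor.

The results are asymptotic and their constants are large, so we make no claim about practical performance. The lower bounds concern protocols fixed before the data is seen. They do not apply to a learner that redesigns its experiment between instances.

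## Appendix A: Proofs

### Proof of Lemma 2

Let $\Psi=\epsilon^{-1/q}$. By the minimax theorem, the least worst-case error over all $\psi$ with $|\psi|\le\Psi$ equals the maximum of $f(0)-\Psi\delta$. Here $f(z)=\sum_{k=0}^Ba_kz^k$ ranges over real polynomials with $\sum|a_k|\le1$, and $\delta$ is the sum of the absolute values of the coefficients of $f(1-q+qz)$.

If $\delta\ge1/\Psi$, this quantity is at most $0$. Otherwise, consider $f(\frac{w-1}{w+1})$. It is bounded by $1$ for $\mathrm{Re}\,w\ge0$. It is bounded by $\delta$ on the line $\mathrm{Re}\,w=\frac{1-q}q$, which maps into the circle $|z-(1-q)|=q$. Hadamard's three-lines theorem at $w=1$ gives $|f(0)|\le\delta^{q/(1-q)}\le\epsilon$. □

### Proof of Lemma 4

Write $\mu=\mu_x$. View $\mathcal P$ as a set of distinct batches with $\sum_bw_b\le1$. Let $\mathcal P_h$ be its batches of level $h$, and let $Z_h$ be the number of these that succeed when each is executed once. Then $c_x(\mathcal P)=\prod_h\mathbb P[Z_h=0]$.

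*Few batches succeed.* A batch of level $h$ has either $w_b\ge2^{h-1}/\sqrt d$ or $w_b\le2^{1-h}/\sqrt d$. The profile contains at most $2^{1-h}\sqrt d$ batches of the first kind. Each batch of the second kind has $p_b\le\lambda_bp_b\cdot h^22^{1-h}\sqrt d/\lambda_0$. Hence

$$\mathbb E[Z_h]=O\big(h^22^{-h}\sqrt d\big)(1+\mu).\tag{7}$$

Let $H=\lceil\log_2d\rceil$, $D=\lceil C'd^{1/4}\rceil$, and $r=4D$. For $h\le H$, set

$$D_h=\lceil D/h^2\rceil,\qquad\epsilon_h=\epsilon/h^2,\qquad K_h=\epsilon_hD_h^2.$$

Since $h^82^{-h}$ is bounded, (7) lets us choose the constant $C'\ge1$ so that $\mathbb E[Z_h]\le K_h(1+\mu)/16$. For large $B$ we also have $K_h\ge4D_h$, $D_h\le2D/h^2$, and $\sum_{h\le H}D_h\le2D$.

*Polynomial approximation.* Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and define the polynomial

$$Q_h(z)=\frac{\epsilon_h}{2z}\big(1-\mathrm{Ch}_{D_h}(1-2z/K_h)\big).$$

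On $[-1,1]$ we have $0\le1-\mathrm{Ch}_k(y)\le\min\{2,k^2(1-y)\}$, and $\mathrm{Ch}_k'(1)=k^2$. So $Q_h(0)=1$, and $0\le Q_h(z)\le\min\{1,\epsilon_h/z\}$ on $(0,K_h]$.

We use two classical bounds for a polynomial $Q$ of degree at most $n$ with $|Q|\le1$ on $[0,K]$ (Rivlin 1990). Chebyshev's growth bound gives $|Q(z)|\le(4z/K)^n$ for $z\ge K$. V. Markov's inequality gives $|Q^{(k)}|\le(2n^2/K)^k/k!$ on $[0,K]$.

By the first bound, for all integers $z\ge0$,

$$|Q_h(z)|\le e^{2D_hz/K_h},\qquad|Q_h(z)-\mathbf 1[z=0]|\le\epsilon_h+e^{4D_hz/K_h-2D_h}.$$

Since $Z_h$ is a sum of independent bits, $\mathbb E[e^{yZ_h}]\le e^{2y\mathbb E[Z_h]}$ for $0\le y\le1$. Let $\Pi_x=\prod_{h\le H}\mathbb E[Q_h(Z_h)]$.

- If $\mu\le1$, the $h$-th factor of $\Pi_x$ is within $\epsilon_h+e^{-D_h}$ of $\mathbb P[Z_h=0]$. Also $\sum_{h\le H}e^{-D_h}=o(1)$, and $\sum_{h>H}\mathbb E[Z_h]=o(1)$ by (7). Therefore $|\Pi_x-c_x(\mathcal P)|\le e^{\epsilon\pi^2/6}-1+o(1)\le3\epsilon$.
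- If $\mu>1$, then $|\Pi_x|\le\prod_he^{D_h(1+\mu)/4}\le e^{D\mu}$.

*The weights.* Let $u=e^{-\mu}$ and $\phi_x=\mathbb P[\mathrm{Bin}(4r,1-u)\le r]$. Markov's inequality gives $1-\phi_x\le4\mu$. For $\mu>1$,

$$\phi_x\le\binom{4r}ru^{3r}\le(4e)^re^{-3r\mu}\le e^{-r\mu/2}=e^{-2D\mu}.$$

In both cases, therefore, $|\phi_x\Pi_x-\phi_xc_x(\mathcal P)|\le3\epsilon$. Expanding the binomial probability gives $\phi_x=\sum_{i=3r}^{4r}a_iu^i$, with fixed coefficients satisfying $\sum|a_i|\le3^{4r}$.

*The estimate.* Imagine that the numbers of copies in all $4r$ rounds are drawn in advance. Let $N_b$ be the number of copies of $b$ in the first $r$ rounds, and let $F_i$ indicate that the first $i$ rounds fail. With $\Delta$ denoting the forward difference operator, define

$$\Gamma_h=\sum_{J\subseteq\mathcal P_h}\Delta^{|J|}Q_h(0)\prod_{b\in J}\Big(1-\frac{N_b}{r\lambda_b}\Big).$$

Our estimate is $\big(\sum_ia_iF_i\big)\prod_{h\le H}\Gamma_h$, which can be computed from the log.

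If $N$ is Poisson with mean $y$, then $\mathbb E[(1-p)^N]=e^{-yp}$ and $\mathbb E[(1-N/y)(1-p)^N]=pe^{-yp}$. So for $i\ge r$ and any set $J$ of batches,

$$\mathbb E\Big[F_i\prod_{b\in J}\Big(1-\frac{N_b}{r\lambda_b}\Big)\Big]=u^i\prod_{b\in J}p_b.$$

Newton's formula $Q_h(z)=\sum_k\Delta^kQ_h(0)\binom zk$ gives

$$\mathbb E[Q_h(Z_h)]=\sum_{J\subseteq\mathcal P_h}\Delta^{|J|}Q_h(0)\prod_{b\in J}p_b.$$

The mean of our estimate is thus exactly $\phi_x\Pi_x$, which proves the bound on the bias.

*The second moment.* The variables $1-N_b/(r\lambda_b)$ are independent, with mean $0$ and variance $1/(r\lambda_b)$. Over $\mathcal P_h$ these variances sum to at most $dh^2/(\lambda_0r)$. For $k\le D_h$, the difference $\Delta^kQ_h(0)$ is a value of $Q_h^{(k)}$ on $[0,k]$, so V. Markov's inequality bounds its magnitude by $(2/\epsilon_h)^k/k!$. Higher differences vanish. Using $d\le D^4$, for some constant $C''\ge2$,

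$$\mathbb E[\Gamma_h^2]\le\sum_{k=0}^{D_h}\frac1{(k!)^3}\Big(\frac{4dh^6}{\epsilon^2\lambda_0r}\Big)^k\le\Big(\sum_{k=0}^{D_h}\frac{(C''Dh^2)^k}{k!}\Big)^3\le(eC''h^4)^{3D_h}.$$

The last step uses $\sum_{k\le n}y^k/k!\le(ey/n)^n$ for $y\ge n$. The $\Gamma_h$ are independent, and $\sum_hD_h\ln(eC''h^4)=O(D)$. The second moment of the estimate is therefore at most $3^{8r}e^{O(D)}=\exp(O(d^{1/4}))$. □

### Proof of Lemma 5

The constants $c_1$, $C_1$ and $\beta$ below do not depend on $C$, which is chosen last. Write $c^\sigma$ for cost under $\mathcal E_{A,\sigma}$.

For a profile $\mathcal P$ of size $t<B$, let $a_j=1-(1-p_j)^{N_{\mathcal P}(\tau_j)}$ and $\zeta_t=(1-1/B)^t\in[1/e,1]$. Given $\theta$, the profile fails with probability $\zeta_t\prod_{j\in A}(1-\theta a_j)$. As a function of $\omega$, the factor $1-\theta a_j$ is the characteristic function of a step that equals $\pm1$ with probability $a_j/4$ each and is $0$ otherwise. Let $Y$ be the sum of independent such steps over $j\in A$. Then

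$$c^\sigma(\mathcal P)=\zeta_t\,\mathbb E[f_\sigma(Y)],\qquad v\equiv\mathbb E[Y^2]=\frac12\sum_{j\in A}a_j\le\frac s2.$$

By (3), $f_0(y)=1-\mathrm{dist}(y,2M\mathbb Z)/M$. The difference $f_0-f_1$ lies in $[0,2]$, vanishes for $|y|\le M$, and is at least $1$ for $\frac32M\le y\le\frac52M$. For a schedule $S$, let $v_t$ denote the value of $v$ at $\mathcal P_S(t)$.

*The optimal costs differ.* Define the gain

$$g(S)=\sum_{t<B}\zeta_t-c^0(S).$$

The term for time $t$ is $\zeta_t\mathbb E[\mathrm{dist}(Y,2M\mathbb Z)]/M$, so $g(S)\le\sum_t\sqrt{v_t}/M$.

Consider a schedule that starts with $\lfloor B/(2s\tau_j)\rfloor$ runs of length $\tau_j$ for each $j\in A$. For $t\ge B/2$ it has $a_j\ge1-e^{-1/4}\ge\frac15$, so $v_t\ge s/10\ge1$. Then $\mathbb E[Y^4]\le v_t+3v_t^2\le4v_t^2$, and Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v_t}/2$. Hence

$$\mathbb E[\mathrm{dist}(Y,2M\mathbb Z)]\ge\mathbb E|Y|-v_t/M\ge\sqrt{v_t}/4.$$

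This schedule has gain $\Omega(B\sqrt s/M)$, and so does a minimizer $S^*$ of $c^0$. Since $v_t\le s$ always, $S^*$ must have $v_t\ge c_1s$ for at least $c_1B$ values of $t$, where $c_1>0$ is a constant.

At such a time, the number $n$ of nonzero steps has mean $v_t$ and variance at most $v_t$. It therefore lies in $[c_1s/2,s]$ with probability at least $\frac12$, because $s\ge C^4$ is large. Given $n$, the variable $Y$ is a simple random walk. By (6), $\mathbb P[Y=y\mid n]\ge(2n)^{-1/2}e^{-y^2/n}$ for $|y|<n$ of the right parity. We sum over $\frac32M\le y\le\frac52M$, using $\sqrt s\le M\le s/C$, and then over $t$. This gives

$$c^0(S^*)-c^1(S^*)\ge2\gamma B,\qquad\text{where }\gamma=e^{-C_1M^2/s},\tag{8}$$

for a constant $C_1\ge2$.

*A long run hides the difference.* Let $\beta=1/(8C_1)$, and let $z$ have the deterministic run length $\lceil(1-\beta)B\rceil$. Call $S$ *long* if $c_z(S)<B$.

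Before time $B$, a long schedule spends at most $\beta B$ time outside one run. Its profiles therefore satisfy

$$\sum_jN_{\mathcal P}(\tau_j)\tau_j\le2\beta B+2\sqrt B\le3\beta B,$$

and so $v_t\le\frac32\beta s$. Since $M\le\beta s$, Bernstein's inequality gives $\mathbb P[|Y|>M]\le2e^{-M^2/(4\beta s)}=2\gamma^2$. Thus every long $S$ has

$$c^0(S)-c^1(S)\le4\gamma^2B\le\gamma B.\tag{9}$$

*Balancing the two options.* For $\lambda\in[0,1]$, define

$$U_\sigma=(1-\lambda)\min_Sc^\sigma(S)+\lambda B,\qquad V_\sigma=\min_{S\text{ long}}\big[(1-\lambda)c^\sigma(S)+\lambda c_z(S)\big].$$

In mixture $\sigma$, long schedules cost at least $V_\sigma$, all others cost at least $U_\sigma$, and the optimum is $\min\{U_\sigma,V_\sigma\}$. Let $\delta_\sigma=V_\sigma-U_\sigma$. By (8) and (9), $\delta_1-\delta_0\ge(1-\lambda)\gamma B$.

Each $\delta_\sigma$ is continuous in $\lambda$, nonnegative at $\lambda=0$, and negative at $\lambda=1$. Choose $\lambda$ so that $\delta_0+\delta_1=0$. Then $0\le\delta_1\le(1-\lambda)B-\lambda\beta B/2$, which forces $1-\lambda\ge\beta/3$. For large $C$,

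$$\delta_1=-\delta_0\ge\beta\gamma B/6>\epsilon B.$$

So every $\epsilon$-optimal schedule for mixture $0$ is long, and no $\epsilon$-optimal schedule for mixture $1$ is long. □

### Proof of Lemma 6

Say that a run is *late* if it takes time $B+1$.

Let $z_0$ have the deterministic run length $\lceil B/2\rceil$. Let runs on $z_1$ take time $1$ with probability $4/B$ and be late otherwise. A schedule within $B/100$ of optimal on $z_0$ starts at most $B/100+1$ runs in its first $B/2$ time units. It therefore costs at least $0.45B$ on $z_1$, where the optimum is at most $B/4$. Now mix either instance, with weight $100\epsilon$, into an instance whose runs are all late. The two ensembles have total variation distance $100\epsilon$ and no common $\epsilon$-optimal schedule. Hence $m\ge1/(300\epsilon)$.

For the other bound, take $d$ and $\tau_j$ as in the main construction, and let $A$ be a uniformly random set of $s=\lfloor d/200\rfloor$ scales. An instance is given by a uniform $j\in A$. Its runs take time $\tau_j$ with probability $20s\tau_j/B$ and are late otherwise. Performing $\lfloor B/(4s\tau_j)\rfloor$ runs of length $\tau_j$ for each $j\in A$ costs at most $B/4+e^{-4}B<0.3B$. So an $\epsilon$-optimal schedule $S$ has $B-c(S)\ge0.6B$.

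Suppose $m\le s/10$. Given the data and the output $S$, each unseen member of $A$ is uniform over at least $0.99d$ scales. Every profile of $S$ before time $B$ has $\sum_jN_{\mathcal P}(\tau_j)\tau_j\le2B$. Thus $S$ solves the corresponding instance before time $B$ with probability at most $40s/(0.99d)\le0.21$. The seen scales make up at most a tenth of $A$, so $\mathbb E[B-c(S)]\le0.31B$. By Markov's inequality, the learner succeeds with probability less than $\frac23$. □
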